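# Switching Sharpness-Aware Minimization On and Off Selects Flatter Minima Than Leaving It On

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou et al. (2025) found that one late switch from SGD to Sharpness-Aware Minimization (SAM) gives about the same sharpness as running SAM throughout. We ask whether running SAM throughout is the best that switching can do. With momentum, it is not. We hold the learning rate $\eta$, momentum $\beta$ and radius $\rho$ constant, and allow any sequence of plain and SAM steps. For unnormalized SAM at high momentum, the stability threshold over all schedules is asymptotic to $(\pi(1-\beta)/(\rho\sqrt\eta))^{2/3}$, a vanishing fraction of the threshold of full SAM. On a nonlinear loss, a schedule carries the iterate along its valley down to this sharpness. For normalized SAM, we determine the paths that switching produces on its fastest time scale: they are exactly those that descend nonnegative combinations of Hessian eigenvalues. At a fixed effective learning rate, each can be followed in $O((1-\beta)/\rho^2)$ steps, with an arbitrarily small proportion of SAM steps. This order is optimal, while full SAM needs $\Omega(1/\rho^2)$ steps to move a fixed distance. The nonlinear results use full-batch gradients.

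## 1 Introduction

SAM (Foret et al., 2021) steers training towards flat minima at the price of a second gradient per step. This price has prompted a search for the steps at which SAM matters. Extending an observation of Andriushchenko and Flammarion (2022), Zhou et al. (2025) switch from SGD to SAM once, with all hyperparameters unchanged. They find that a short final stretch of SAM recovers nearly the whole benefit. Their explanation is that SAM has a stricter stability condition, so it leaves the minimum of SGD and settles at a flatter one nearby.

That study describes a schedule by its proportion of SAM steps, and takes full SAM as the target to be matched. Once switching is available, however, there is no reason to switch only once. *Can a schedule select minima that full SAM cannot, and what is the most that any schedule can do?*

The answer depends on momentum, which the experiments of Zhou et al. use and their theory omits. Without momentum, full SAM is the strictest full-batch schedule. With momentum, each Hessian eigendirection is an oscillator, and a SAM step stiffens its spring. A spring that is always stiff supplies no net energy. A spring that stiffens only while the iterate moves inwards supplies energy on every swing.

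We find the limits of this effect, as Table 1 summarizes. For the unnormalized update analyzed by Zhou et al., it lowers the stability threshold by an unbounded factor. For the normalized update of their main experiments, it speeds up flattening by an unbounded factor and lets the schedule choose the sharpness measure. Each construction comes with a converse that covers all schedules.

| Update | Claim | Result |
|---|---|---|
| Unnormalized | **(S1)** Switching rejects much flatter minima than full SAM does. | Theorem 4.3 |
| Unnormalized | **(S2)** It reaches the new threshold inside the valley. | Theorem 4.4 |
| Normalized | **(S3)** The schedule chooses which sharpness measure decreases. | Theorem 5.1(a,b) |
| Normalized | **(S4)** It outpaces full SAM by a factor of order at least $1/(1-\beta)$. | Theorem 5.1(b,c) |

*Table 1: The four claims.*

## 2 Background and Preliminaries

**Notation and Setup.** The loss $L\ge0$ is smooth, and $H=\nabla^2L$. The nonlinear results use the following assumption.

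**Assumption 2.1.** The loss vanishes on an embedded submanifold $\mathcal M$ of codimension $d\geq 1$. At each $m\in\mathcal M$, the kernel of $H(m)$ is the tangent space, and the nonzero eigenvalues are distinct: $\lambda_1>\dots>\lambda_d>0$.

We write $v_j$ for the unit eigenvectors and $\nabla\lambda_j$ for the gradient of $\lambda_j$ along $\mathcal M$. The manifold can be just a piece of the set of minima. For example, the toy loss $\frac12\tanh^2(v\tanh u)$ of Zhou et al. satisfies the assumption on $\{v=0,\ u>0\}$, with $\lambda_1=\tanh^2u$.

To model the late phase, we start at rest near a minimum:
$$\theta^0=\theta^{-1}=m^0+r x^0. \tag{1}$$
Here $m^0\in\mathcal M$, the offset $r$ is small, and $x^0=\sum_jx^0_jv_j$ is a fixed normal vector.

**Sharpness-Aware Minimization.** Normalized SAM evaluates the gradient after the perturbation $\Delta(\theta)=\rho\nabla L(\theta)/\|\nabla L(\theta)\|$, taken to be zero at critical points. Unnormalized SAM uses $\Delta(\theta)=\rho\nabla L(\theta)$.

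**Switching Schedules.** A *schedule* is a sequence $u_t\in\{0,1\}$, possibly chosen adaptively. It defines the iteration
$$\theta^{t+1}=\theta^t+\beta(\theta^t-\theta^{t-1})-\eta\nabla L\big(\theta^t+u_t\Delta(\theta^t)\big). \tag{2}$$
Unless stated otherwise, $0<\beta<1$. Steps with $u_t=0$ are *plain*, and *full SAM* is the schedule $u_t\equiv1$. The effective learning rate is $\bar\eta=\eta/(1-\beta)$.

## 3 Intermittent SAM Rejects Minima That Full SAM Accepts

Consider unnormalized SAM on a quadratic loss. In an eigendirection of curvature $h>0$, put $a=\eta h$ and $\delta=\eta\rho h^2$. A step multiplies the state $(x^t,x^{t-1})$ by $A_{u_t}$, where
$$A_u=\begin{pmatrix}1+\beta-a-u\delta&-\beta\\1&0\end{pmatrix}. \tag{3}$$
Plain steps converge exactly when $a<2(1+\beta)$. Full SAM converges exactly when $h<h_{\rm SAM}$, the positive solution of $\eta h(1+\rho h)=2(1+\beta)$.

**Example 3.1.** Take $\eta=0.01$, $\beta=0.9$ and $\rho=0.1$, values that appear in the appendix of Zhou et al. The plain threshold is $380$, and $h_{\rm SAM}\approx56.8$.

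Now take $h=12$, and alternate four plain steps with three SAM steps. The upper left entries of $A_0$ and $A_1$ are $1.78$ and $1.636$. The product $A_1^3A_0^4$ has trace $-1.4932\ldots$ and determinant $0.9^7=0.4782\ldots$, hence an eigenvalue near $-1.028$. With three sevenths of the SAM steps, this schedule rejects a minimum more than four times flatter than any that full SAM rejects.

Momentum is essential here. If $\beta=0$, each step multiplies $x$ by $1-a$ or $1-a-\delta$. Both lie in $(-1,1)$ when $h<h_{\rm SAM}$.

## 4 How Switching Selects Flatter Minima

This section concerns unnormalized SAM.

### 4.1 Guarantee for S1: stability under all schedules

The fastest growth that a schedule can produce at curvature $h$ is the joint spectral radius
$$R(h)=\lim_{t\to\infty}\ \max_{u_1,\dots,u_t}\|A_{u_t}\cdots A_{u_1}\|^{1/t}.$$
A single comparison per step attains it.

**Proposition 4.1** (Proof in Appendix B.1). *For all $\eta,\beta,\rho,h$ there are a number $\tau$ and a norm $\|\cdot\|_*$ with the following property. The rule "use SAM exactly when $x^t\neq0$ and $x^{t-1}/x^t\ge\tau$" multiplies the norm of every state by $R(h)$ at each step. No step multiplies it by more.*

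Schedules drawn by tossing a coin have an exact criterion.

**Proposition 4.2** (Proof in Appendix B.1). *Let the $u_t$ be independent Bernoulli$(p)$ variables, with $0<p<1$, and put $\bar k=a+p\delta$. From any nonzero state, $\limsup_t(\mathbb E|x^t|^2)^{1/t}>1$ if and only if*
$$p(1-p)(1+\beta)\,\delta^2>(1-\beta)\,\bar k\,\big(2(1+\beta)-\bar k\big). \tag{4}$$

Since $\delta^2/\bar k$ and $\bar k$ increase with $h$, condition (4) holds on a half-line of curvatures, and there $R(h)>1$. For a fair coin in Example 3.1, this half-line starts at $h\approx24.8$.

The best schedule does better. Define
$$h_*=\left(\frac{\pi(1-\beta)}{\rho\sqrt\eta}\right)^{2/3}.$$

**Theorem 4.3** (**S1**. Proof in Appendix B.2). *Let $\beta\to1$ with $(1-\beta)^{1/2}\ll\rho/\eta\ll(1-\beta)^{-2}$. Then $h_*/h_{\rm SAM}\to0$, and*
$$\log R(h)=\frac{1-\beta}{2}\left[\left(\frac h{h_*}\right)^{3/2}-1+o(1)\right] \tag{5}$$
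*uniformly for $h/h_*$ in compact subsets of $(0,\infty)$. For each $\iota\in(0,1)$, eventually $R(h)<1$ for all $0<h\le(1-\iota)h_*$, and $R(h)>1$ for all $h\ge(1+\iota)h_*$.*

This regime includes both fixed $(\eta,\rho)$ and fixed $(\bar\eta,\rho)$.

**Support for S1.** The joint spectral radius is the supremum of the $t$-th roots of the spectral radii of products of length $t$ (Berger and Wang, 1992). So whenever $R(h)>1$, some periodic schedule is unstable.

This instability holds at every batch size in the linearized model of Zhou et al., with momentum added. Their two mini-batches are independent, so under a predetermined schedule $\mathbb E\theta^t$ obeys (3). Convexity then gives $\mathbb EL(\theta^t)\ge L(\mathbb E\theta^t)$. In contrast, when $\|H\|_2<h_{\rm SAM}$, full SAM is mean-square stable for all large batch sizes, because its second-moment operator tends to the full-batch one.

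**Comparison** with earlier analyses. The stability conditions of Agarwala and Dauphin (2023), Zhou et al. (2025) and Deng and Pang (2026) concern SAM at every step. Zhao et al. (2022) interpret a coin-tossed schedule as SAM with its penalty multiplied by $p$. That accounts for $\bar k$ in (4), but omits the variance on the left side.

### 4.2 Guarantee for S2: the nonlinear valley

Instability does not say where the iterate ends up. The next theorem does, at fixed hyperparameters. For $0<\eta h<2(1+\beta)$, let $\varrho(h)<1$ be the spectral radius of $A_0$, and put
$$\chi(h)=\frac{\log R(h)}{\log(1/\varrho(h))}.$$
This compares the best growth rate with the decay rate under plain steps.

**Theorem 4.4** (**S2**. Proof in Appendix B.4). *Suppose Assumption 2.1 holds. Fix $\eta,\beta,\rho$, start as in (1), and let $r\to0$.*

*(a) If $\lambda_1(m^0)<h_{\rm SAM}$, full SAM converges to a minimum within $O(r^2)$ of $m^0$. If $R(\lambda_j(m^0))<1$ for all $j$, so does every schedule.*

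*(b) Let $x_1^0\ne0$, and let $\gamma:[0,S]\to\mathcal M$ solve $\dot\gamma=-\nabla\lambda_1(\gamma)$ from $m^0$. Suppose that along $\gamma$,*
$$|1+\beta-\eta\lambda_1|<2\sqrt\beta,\qquad \chi(\lambda_1)>\max\{0,\chi(\lambda_2),\dots,\chi(\lambda_d)\}. \tag{6}$$
*Then some schedule traverses $\gamma$ in $O(r^{-2})$ steps, staying within $O(r)$ of it and keeping $L=O(r^2)$. Plain steps afterwards converge geometrically to a minimum within $O(r)$ of $\gamma(S)$.*

**Support for S2.** Take the limit of Theorem 4.3 with $h_*$ fixed, for instance $\eta\propto1-\beta$ and $\rho\propto\sqrt{1-\beta}$. Then $\chi(h)\to(h/h_*)^{3/2}-1$, so (6) eventually holds on every compact flow segment with $\lambda_1>h_*$.

Switching therefore follows the sharpness flow as close to the level $h_*$ as that flow goes. No schedule leaves a minimum with $\lambda_1<h_*$. Meanwhile $h_{\rm SAM}\to\infty$, so full SAM stays where it started.

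## 5 Does the Gain Survive Normalization?

Normalized SAM keeps perturbing the iterate even at flat minima, so the relevant questions are where it drifts and how fast. Call a Lipschitz curve $\gamma$ in $\mathcal M$, starting at $m^0$, a *spectral descent path* if almost everywhere
$$\dot\gamma(s)=-\sum_{j=1}^dc_j(s)\,\nabla\lambda_j(\gamma(s)),$$
with bounded measurable *rates* $c_j\ge0$.

**Theorem 5.1** (**S3, S4**. Proof in Appendix C). *Suppose Assumption 2.1 holds. Fix $\bar\eta,S>0$, a compact set $\mathcal K\subset\mathcal M$ containing $m^0$, and $x^0$ with every $x_j^0\ne0$. Run (2) with normalized SAM, $\eta=\bar\eta(1-\beta)$ and $r=\rho/\sqrt{1-\beta}$. Put*
$$\Theta(s)=\theta^{\lfloor s(1-\beta)/\rho^2\rfloor}.$$
*The following hold for $\beta$ close enough to $1$ and $\rho<\rho_0(\beta)$, with positive constants $C,c,c_*$ independent of $\beta$ and $\rho$.*

*(a) For every schedule there is a spectral descent path $\gamma$, with rates at most $C$, such that $\|\Theta(s)-\gamma(s)\|\le C(1-\beta)^{1/4}$ for $s\le S$, until $\gamma$ leaves $\mathcal K$.*

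*(b) Fix an integer $n\ge1$, a tolerance $\iota>0$, and a spectral descent path $\gamma:[0,S]\to\mathcal K$ with rates at most $c_*=c_*(n)$. Some schedule that uses SAM only at times divisible by $n$ has $\|\Theta(s)-\gamma(s)\|\le\iota$ for all $s\le S$. Here the thresholds on $\beta$ and $\rho$ also depend on $n,\iota,\gamma$.*

*(c) Under full SAM, or any schedule with one switch, $\|\theta^t-m^0\|\le C\rho^2t+o(1)$ for all $t\le c/\rho^2$, where $o(1)\to0$ as $\rho\to0$.*

**Support for S3.** Every spectral descent path meets the bound $c_*$ once it is slowed by a constant factor. Parts (a) and (b) therefore characterize the curves that switching can trace on this time scale.

They include the gradient flow of every smooth function that is nondecreasing in each $\lambda_j$, such as $\|H\|_2$, $\operatorname{Tr}H$, $\|H\|_F^2$ and $\sum_j\log\lambda_j$. With the loss and hyperparameters fixed, the timing of the SAM steps selects among these biases. Ending with plain steps makes the iterate converge at the point reached (Appendix B.4).

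**Support for S4.** By (b), a fixed curve takes $O((1-\beta)/\rho^2)$ steps. By (a), no schedule covers a fixed distance in a smaller order of time. By (c), full SAM needs $\Omega(1/\rho^2)$ steps.

**Comparison** with other drift results. Without momentum and at a small learning rate, full-batch SAM follows the gradient flow of $\lambda_1$ on the time scale $1/(\eta\rho^2)$ (Wen et al., 2023; see also Bartlett et al., 2023). Part (c) shows that high momentum alone does not shorten this order at a fixed effective learning rate. Wen et al. obtain the trace bias by changing the batch size to one. Part (b) obtains it without gradient noise.

## 6 Conclusion and Limitations

Under momentum, full SAM is neither the strictest nor the fastest way to use SAM steps. Their proportion also fails to determine the implicit bias, since every spectral descent path is available at an arbitrarily small proportion.

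**Limitations.** The nonlinear theorems assume full-batch gradients, distinct nonzero eigenvalues and no weight decay. Their schedules use Hessian eigenvectors, so they establish what is attainable and are not cheap algorithms. Coin tossing needs no such information, but Proposition 4.2 concerns only mean-square instability. All comparisons use equal hyperparameters, as in Zhou et al.; a larger radius would also strengthen full SAM. We report no experiments and make no claim about generalization.

## A Related Work

**Using SAM on some steps.** Periodic (Liu et al., 2022), random (Zhao et al., 2022), adaptive (Jiang et al., 2023) and late schedules (Zhou et al., 2025; Mastromichalakis, 2026) were designed to save computation. Zhao et al. report slightly better test error than full SAM near $p=0.8$. We know of no earlier sharp stability threshold, or description of the attainable drift, over all SAM schedules.

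**Resonance.** Exciting an oscillator by modulating its stiffness is classical parametric resonance. The closest work in learning is Banman et al. (2022), who show that covariate shift can make momentum SGD diverge in this way. Worst-case switching of planar continuous-time systems is also classical (Margaliot and Langholz, 2003). Our linear proofs use standard tools: extremal norms, amplitude–phase averaging and a small-gain estimate. The feedback in Appendix C follows the Lyapunov control idea of Jurdjevic and Quinn (1978).

**Drift along minima.** That transverse oscillation causes a drift through third derivatives is known (Blanc et al., 2020; Damian et al., 2023; Bartlett et al., 2023). The drift has been promoted by tuning momentum under label noise (Cowsik et al., 2022), amplifying flat directions (Wang et al., 2024), and adapting step sizes (Caporali et al., 2026). Andreyev et al. (2026) study how momentum changes stability under batch noise. Here the two updates are left as they are, and only their order is chosen.

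## B Proofs for Section 4

### B.1 Proofs of Propositions 4.1 and 4.2

*Proposition 4.1.* We use Barabanov's theorem (1988). If a finite family of real matrices has no common invariant subspace other than $0$ and the whole space, there is a norm with $\max_u\|A_uw\|_*=R\|w\|_*$ for all $w$.

A common invariant line of $A_0$ and $A_1$ is invariant under $A_0-A_1=\operatorname{diag}(\delta,0)$, so it is a coordinate axis. Since $\beta>0$, neither axis is invariant under $A_0$. The theorem therefore applies.

For a state $(x,y)$ with $x=0$, the two steps agree. Otherwise $\|A_u(x,y)\|_*=|x|f(\xi-u\delta)$, where
$$\xi=1+\beta-a-\beta y/x,\qquad f(\xi)=\|(\xi,1)\|_*.$$
The function $f$ is convex and tends to infinity in both directions. Hence $f(\xi-\delta)-f(\xi)$ is continuous, nonincreasing, and takes both signs. Let $\xi_*$ be a zero. Then $u=1$ is optimal for $\xi\le\xi_*$, and $u=0$ is optimal otherwise. The condition $\xi\le\xi_*$ has the form $y/x\ge\tau$. ∎

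*Proposition 4.2.* Put $k_t=a+u_t\delta$. Let $\bar x^t$ solve the recursion with $k_t$ replaced by $\bar k$, from the same initial state. Let $g_t$ solve it with $g_0=0$ and $g_1=1$. Then
$$x^t=\bar x^t-\sum_{l=0}^{t-1}g_{t-l}(k_l-\bar k)x^l. \tag{7}$$
The terms $(k_l-\bar k)x^l$ are martingale differences. With $V=p(1-p)\delta^2$, this gives
$$\mathbb E|x^t|^2=|\bar x^t|^2+V\sum_{l<t}g_{t-l}^2\,\mathbb E|x^l|^2.$$
The generating functions thus satisfy $X=\bar X+VGX$, where $G(\zeta)=\sum_t g_t^2\zeta^t$.

If $VG(1)>1$, then $VG(\zeta)>1$ for some $\zeta\in(0,1)$. Since $\bar X(\zeta)>0$, this forces $X(\zeta)=\infty$. If $VG(1)\le1$, the mean recursion is stable, and $X=\bar X/(1-VG)$ is finite on $(0,1)$.

Finally, the variance formula for a second-order autoregression gives
$$G(1)=\frac{1+\beta}{(1-\beta)\,\bar k\,(2(1+\beta)-\bar k)}$$
when $\bar k<2(1+\beta)$. Otherwise $G(1)=\infty$. In both cases $VG(1)>1$ is equivalent to (4). ∎

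### B.2 Proof of Theorem 4.3

**Complex coordinates.** If $|1+\beta-a|<2\sqrt\beta$, then $A_0$ has an eigenvalue $\mu=\sqrt\beta e^{i\omega}$ with $0<\omega<\pi$, where
$$1-\cos\omega=\frac{a-(1-\sqrt\beta)^2}{2\sqrt\beta}.$$
Put $\sigma=\operatorname{Im}\mu$ and $z=(\mu x-\beta y)/\sigma$. This is a real-linear bijection, and $x=\operatorname{Im}z$. A forced step $(x,y)\mapsto((1+\beta-a)x-\beta y-F,\ x)$ becomes
$$z\mapsto\mu(z-F/\sigma). \tag{8}$$
For $z=|z|e^{i\phi}$, we have $|z-\kappa\operatorname{Im}z|^2=|z|^2(1-\kappa\sin2\phi+\kappa^2\sin^2\phi)$. So if $F/\sigma=\kappa x$ with $\kappa$ small, the new state $z'$ satisfies
$$\log\frac{|z'|^2}{|z|^2}=\log\beta-\kappa\sin2\phi+O(\kappa^2),\qquad\phi'=\phi+\omega+O(\kappa). \tag{9}$$

**Scales.** With $q=h/h_*$, we have exactly $\delta=\pi q^{3/2}(1-\beta)\sqrt a$. The hypotheses give
$$\eta h_*\to0,\qquad \frac{\pi(1-\beta)}{\sqrt{\eta h_*}}=\rho h_*=\Big(\pi^2(1-\beta)^2\frac\rho\eta\Big)^{1/3}\to0.$$
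Thus $\eta h(1+\rho h)\to0$ for every fixed $q$, which proves $h_*/h_{\rm SAM}\to0$.

**Step 1: bounded $q$.** We use only that $q$ is bounded, $a\to0$, and $(1-\beta)/\sqrt a\to0$. Then $\omega\sim\sigma\sim\sqrt a$. A SAM step has
$$\kappa=\delta/\sigma\sim\pi q^{3/2}(1-\beta)=o(\omega).$$
By (9), under any schedule the phase advances by $\omega(1+o(1))$ per step.

The function $f(\phi)=\max(-\sin2\phi,0)$ is Lipschitz, so
$$\omega f(\phi^t)=\int_{\phi^t}^{\phi^{t+1}}f+o(\omega).$$
Its mean over a period is $1/\pi$. Hence every long-run average of $f(\phi^t)$ is $1/\pi+o(1)$, uniformly over schedules.

Each step increases $\log|z|^2$ by at most $\log\beta+\kappa f(\phi)+O(\kappa^2)$. Using SAM exactly when $\sin2\phi<0$ attains this bound. Applying the upper bound to the rule of Proposition 4.1, we get
$$2\log R=\log\beta+\kappa(1/\pi+o(1)),$$
which is (5).

**Step 2: $q\le1/3$.** Put $\bar k=a+\delta/2$. Eventually $\beta\ge1/2$, $\bar k\le1$, and $\delta<\min\{a,(1-\beta)\sqrt a\}$.

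Convolution with $g$ in (7) has $\ell^2$ operator norm $1/\min_\phi|\Phi(\phi)|$, where
$$\Phi(\phi)=\bar k-(1+\beta)(1-\cos\phi)+i(1-\beta)\sin\phi.$$
If $|\operatorname{Re}\Phi|<\bar k/2$, then $\bar k/4\le1-\cos\phi\le1$, so $\sin^2\phi\ge\bar k/4$. In every case,
$$|\Phi|\ge\tfrac12\min\{\bar k,(1-\beta)\sqrt{\bar k}\}>\delta/2=|k_t-\bar k|.$$
Taking $\ell^2$ norms in (7) on finite time intervals shows that every trajectory is square summable. Proposition 4.1 then gives $R<1$.

**Step 3: $q\ge2$.** Put
$$a_1=\max\big\{(16(1-\beta)\eta^2/\rho^2)^{1/3},\ (8(1-\beta)\eta/\rho)^{1/2}\big\},$$
which tends to zero. If $a\ge a_1$, then $\delta^2\ge8(1-\beta)(a+\delta/2)$. This implies (4) with $p=1/2$, so $R>1$.

If $2\eta h_*\le a\le a_1$, decrease $\rho$ until $q=2$. Step 1 applies and gives a joint spectral radius above $1$. The new SAM matrix is a convex combination of the original $A_0$ and $A_1$, so the original radius is at least as large.

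Together with (5) on $1/3\le q\le2$, these steps prove the theorem. ∎

### B.3 Coordinates near the manifold

Let $\Pi$ be the nearest-point projection onto $\mathcal M$, and let $P$ be the projector onto the tangent space. Define
$$\vartheta^t=\theta^t+\frac\beta{1-\beta}(\theta^t-\theta^{t-1}),\qquad m^t=\Pi(\vartheta^t),\qquad e^t=u_t\Delta(\theta^t)/r.$$
Let $x^t$ and $y^t$ be the normal components, at $m^t$, of $(\theta^t-m^t)/r$ and $(\theta^{t-1}-m^t)/r$. A subscript $j$ denotes the component along $v_j(m^t)$, with its sign continued along the trajectory.

Constants in $\tilde O(\cdot)$ may depend on $\eta$, $\beta$ and, for unnormalized SAM, $\rho$. They do not depend on $r$, $t$ or the schedule. For normalized SAM we always take $r=\rho/\sqrt{1-\beta}$.

**Lemma B.1.** *Fix a compact subset of $\mathcal M$ and a bound on $\|x^t\|,\|y^t\|$. For small $r$, as long as $m^t$ stays in this set and the bound holds, we have $\theta^t=m^t+rx^t+\tilde O(r^2)$ and*
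$$x^{t+1}=(1+\beta)x^t-\beta y^t-\eta H(x^t+e^t)+\tilde O(r),\qquad y^{t+1}=x^t+\tilde O(r), \tag{10}$$
$$m^{t+1}-m^t=-\tfrac12\bar\eta r^2P\nabla^3L[x^t+e^t,x^t+e^t]+\tilde O(r^3). \tag{11}$$
*Here $H$, $P$ and $\nabla^3L$ are evaluated at $m^t$. Moreover, $P\nabla^3L[v_j,v_j]=\nabla\lambda_j$.*

*Proof.* Let $g$ be the gradient used in (2), so that $\vartheta^{t+1}=\vartheta^t-\bar\eta g$. Put $b^t=P(\theta^t-\theta^{t-1})$. Since $\vartheta^t-m^t$ is normal,
$$P(\theta^t-m^t)=-\beta b^t/(1-\beta).$$

Suppose $\|b^t\|\le r$. Then $\theta^t$, $\theta^{t-1}$, $\vartheta^t$ and the perturbed point all lie within $\tilde O(r)$ of $m^t$. Hence $g=\tilde O(r)$, and $Pg=\tilde O(r^2)$ because $PH=0$.

For a small normal vector $\nu$, we have $\Pi(m+\nu)=m$ and $D\Pi(m+\nu)=P+O(\|\nu\|)$. Writing $\vartheta^{t+1}=m^t+\nu-\bar\eta Pg$ therefore gives
$$m^{t+1}-m^t=-\bar\eta Pg+\tilde O(r^3).$$
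In particular, $P$, $H$ and the eigenvectors change by $\tilde O(r^2)$. It follows that $b^{t+1}=\beta b^t+\tilde O(r^2)$.

Since $b^0=0$, induction gives $b^t=\tilde O(r^2)$, which justifies the supposition. Taylor expansion of $g$ at $m^t$ now yields (10) and (11). The last claim is the formula for the derivative of a simple eigenvalue. ∎

Over a number of steps independent of $r$, we may freeze $H$ at its initial value without changing the order of these errors.

### B.4 Proof of Theorem 4.4

Here $e^t=u_t\rho Hx^t+\tilde O(r)$, so (10) is (3) in each mode, up to $\tilde O(r)$.

**(a)** Put $E_t=\|\theta^t-m^t\|+\|\theta^{t-1}-m^t\|$. Apply the one-step computations of Lemma B.1 with $E_t$ in place of $r$. Over a fixed number $N$ of steps, up to errors $\tilde O(E_t^2)$, the base point stays fixed, the normal modes follow (3), and $b$ is multiplied by $\beta^N$.

Under either hypothesis, choose $N$ so that all permitted $N$-step linear maps shrink $E$ by a factor of $4$, at every base point near $m^0$. For small $E_t$ we then have $E_{t+N}\le E_t/2$. Summing the displacements proves geometric convergence to a point within $\tilde O(E_0^2)$ of $m^0$.

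The same argument covers plain steps from any small state, whenever $\eta\lambda_1<2(1+\beta)$.

**(b)** Let $z_1$ be the complex coordinate of the top mode. Rescale $r$ and $x^0$ so that $|z_1^0|=1$. Let $D\ge1$ bound the factor by which one linear step can multiply $|z_1|$ near $\gamma$.

*Choosing blocks.* At a point of $\gamma$, condition (6) lets us choose $\zeta>0$ with $\zeta\chi(\lambda_1)>1$ and $\zeta\chi(\lambda_j)<1$ for all $j\ge2$. Consider $n_0$ plain steps followed by at most $n_1=\lceil\zeta n_0\rceil$ arbitrary steps, in the frozen linear model.

By Proposition 4.1, from any top-mode state some such word multiplies $|z_1|$ by at least $c\beta^{n_0/2}R(\lambda_1)^{n_1}$. This tends to infinity with $n_0$. In a mode $j\ge2$, every such word has norm at most
$$\exp\big(n_0[\log\varrho(\lambda_j)+\zeta\max\{\log R(\lambda_j),0\}+o(1)]\big),$$
which tends to zero.

Fix $n_0\ge2$ so that the first factor exceeds $3$, the second is below $1/3$, and $2D\beta^{n_0/2}<1$. There are finitely many words, so the bounds $2$ and $1/2$ persist in a neighborhood of the point. Finitely many of these neighborhoods cover $\gamma$. Block lengths are therefore bounded independently of $r$.

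*The schedule.* Suppose a block starts with $|z_1|\in[1/2,2D]$. In the frozen model, the $n_0$ plain steps take $|z_1|$ below $1$. Continue with a word of total gain at least $2$, and stop when $|z_1|$ first reaches $1$. Apply this stopped word to the true iteration.

The frozen model ends with $|z_1|\in[1,D]$. By (10), the true iteration ends in $[1/2,2D]$, so the construction repeats. Every other mode is halved up to an error $\tilde O(r)$, and so has size $\tilde O(2^{-k}+r)$ during block $k$. The bound required by Lemma B.1 thus holds throughout.

*The drift.* By (11), block $k$ moves the base point by
$$-r^2\big[s_k\nabla\lambda_1+\tilde O(2^{-k}+r)\big],\qquad s_k=\frac{\bar\eta}2\sum_{t\text{ in block }k}(x_1^t+e_1^t)^2.$$
The numbers $s_k$ are bounded above. They are also bounded away from zero: up to $\tilde O(r)$, the first two terms of the sum are $(\operatorname{Im}z_1)^2$ and $(\operatorname{Im}\mu z_1)^2$, and $\mu$ is not real.

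This is an Euler scheme for $\dot\gamma=-\nabla\lambda_1$ with steps $r^2s_k$. It reaches time $S$ in $\tilde O(r^{-2})$ blocks, with total error $\tilde O(r)$. Grönwall's inequality keeps it within $\tilde O(r)$ of $\gamma$, and hence inside the chosen neighborhoods. The loss bound follows from $\theta^t-m^t=\tilde O(r)$. The argument of (a) gives the final convergence. ∎

## C Proof of Theorem 5.1

Put $\varepsilon=\sqrt{1-\beta}$, so that $\eta=\bar\eta\varepsilon^2$ and $\|e^t\|\le\varepsilon$. Work on a compact neighborhood $\mathcal K'$ of $\mathcal K$ in $\mathcal M$, where the nonzero eigenvalues lie in $[\lambda_-,\lambda_+]$ and are uniformly separated.

Constants in $O(\cdot)$ are independent of $\varepsilon$ and $r$. For each $\varepsilon$, take $\rho$ so small that every $\tilde O(r)$ error below is at most $\varepsilon^{10}$.

Let $z_j$ be the complex coordinate of mode $j$. Both $\omega_j$ and $\sigma_j$ equal $\varepsilon\sqrt{\bar\eta\lambda_j}\,(1+O(\varepsilon^2))$. Equations (8) and (10) give
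$$z_j^{t+1}=\mu_j\big(z_j^t-\eta\lambda_je_j^t/\sigma_j\big)+O(\varepsilon^{10}),\qquad z_j^0=(i+O(\varepsilon))x_j^0. \tag{12}$$
Thus $|z_j^{t+1}|\le(1-\varepsilon^2/2)|z_j^t|+O(\varepsilon^2)$. Under every schedule, $z^t$, $x^t$ and $y^t$ remain $O(1)$. So Lemma B.1 applies for as long as $m^t\in\mathcal K'$.

### C.1 Every schedule follows a spectral descent path

Take blocks of length $N=\varepsilon^{-3/2}+O(1)$. By (12), for $0\le k\le N$,
$$z_j^{t+k}=e^{ik\omega_j}z_j^t+O(\sqrt\varepsilon). \tag{13}$$
The frequencies $\omega_j+\omega_l$, and $\omega_j-\omega_l$ for $j\ne l$, have magnitude comparable to $\varepsilon$. By the geometric sum formula, the corresponding exponentials have block averages $O(1/(N\varepsilon))=O(\sqrt\varepsilon)$. The same holds for averages over the multiples of a fixed integer $n$.

Hence $x_jx_l$ has block average $\frac12|z_j^t|^2\mathbf 1_{j=l}+O(\sqrt\varepsilon)$. Summing (11) gives
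$$m^{t+N}-m^t=-Nr^2\Big[\sum_j\frac{\bar\eta}4|z_j^t|^2\,\nabla\lambda_j(m^t)+O(\sqrt\varepsilon)\Big]. \tag{14}$$
In the time $s=tr^2$, define $c_j(s)=\bar\eta|z_j^t|^2/4$ on the block starting at $t$. These rates are nonnegative and $O(1)$.

By Grönwall's inequality, $m^t$ stays within $O(\sqrt\varepsilon)$ of the path with these rates. In particular it stays in $\mathcal K'$ until that path leaves $\mathcal K$. Since $\theta^t-m^t=\tilde O(r)$, this proves (a).

### C.2 Every spectral descent path can be followed

By (14), it suffices to hold all the amplitudes $|z_j|$ at prescribed values. Put
$$\Lambda=\sqrt d\,\lambda_+^{3/2},\qquad c_0=\frac{\lambda_-^3}{16\Lambda},\qquad\alpha=\frac{\sqrt{\bar\eta}\,c_0}{2n\sqrt d\,\lambda_+(\sqrt d+2)},\qquad c_*=\frac{\bar\eta\alpha^2}4.$$

**Targets.** Choose $T_0\geq 0$ with $e^{-T_0/2}|x_j^0|\le\alpha$ for all $j$. Choose smooth functions $\alpha_j(s)\in(0,\alpha]$ such that $\alpha_j(0)=e^{-T_0/2}|x_j^0|$ and $\bar\eta\alpha_j^2/4$ is as close to $c_j$ in $L^1[0,S]$ as we wish. They do not depend on $\varepsilon$ or $r$. From now on, constants may depend on them.

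Define the error vector $w$ by
$$w_j=\log\big(|z_j^t|^2/\alpha_j(tr^2)^2\big).$$
Begin with $T_0/\varepsilon^2+O(1)$ plain steps. Take this number and $N$ to be multiples of $n$. These steps move $m$ by $\tilde O(r^2)$, and by (12) they leave $w=O(\varepsilon)$. We show that $w=O(\sqrt\varepsilon)$ at the start of every subsequent block.

**The rule.** Suppose a block starts at time $t$ with $\|w\|\le1$. Put $\nu=w/\|w\|$, or any unit vector if $w=0$. With $\phi_j=\arg z_j^t$, define
$$T(k)=\sum_j\nu_j\lambda_j^{3/2}\sin(2\phi_j+2k\omega_j).$$
Use SAM at step $t+k$ exactly when $n$ divides $k$ and $T(k)\ge c_0$.

We have $|T|\le\Lambda$. Averaging over the multiples of $n$ in the block, for small $\varepsilon$,
$$\operatorname{avg}T=O(\sqrt\varepsilon),\qquad\operatorname{avg}T^2=\tfrac12\sum_j\nu_j^2\lambda_j^3+O(\sqrt\varepsilon)\ge\lambda_-^3/3.$$
Since $\max(T,0)\ge(T^2/\Lambda+T)/2$, we obtain $\operatorname{avg}\max(T,0)\ge2c_0$. Consequently
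$$\operatorname{avg}\big(T\,\mathbf 1_{T\ge c_0}\big)\ge c_0. \tag{15}$$

**One step.** At a SAM step, at least one sine in $T(k)$ has modulus at least $c_0/\Lambda$. Using (13) and $\|w\|\le1$, we get
$$c'\le\|Hx^{t+k}\|\le2\sqrt d\,\lambda_+\alpha$$
for a constant $c'>0$. Hence $e=\varepsilon Hx/\|Hx\|+O(\varepsilon^{10})$ at such a step. Up to its error term, (12) is then the step in (9), with
$$\kappa_j=\varepsilon^2\sqrt{\bar\eta}\,\lambda_j^{3/2}/\|Hx\|+O(\varepsilon^4).$$
At a plain step, set $\kappa_j=0$. The amplitudes are bounded below, so (13) gives the phases up to $O(\sqrt\varepsilon)$. Each step therefore changes $w_j$ by
$$-\varepsilon^2-\kappa_j\sin(2\phi_j+2k\omega_j)+O(\varepsilon^{5/2}).$$

**One block.** Let $w'$ be the error at the end of the block. Then $\|w'-w\|\le C_1N\varepsilon^2$ for a constant $C_1$. By (15) and the choice of $\alpha$,
$$\langle\nu,w'-w\rangle\le N\varepsilon^2\Big(\sqrt d-\frac{\sqrt{\bar\eta}\,c_0}{2n\sqrt d\,\lambda_+\alpha}+O(\sqrt\varepsilon)\Big)\le-N\varepsilon^2.$$
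It follows that
$$\|w'\|^2\le\|w\|^2-2N\varepsilon^2\|w\|+(C_1N\varepsilon^2)^2.$$
If $\|w\|\ge C_1^2N\varepsilon^2/2$, the error does not increase. Otherwise $\|w'\|\le(C_1^2/2+C_1)N\varepsilon^2$. Since $N\varepsilon^2=O(\sqrt\varepsilon)$, induction gives $w=O(\sqrt\varepsilon)$ at every block start.

Thus (14) holds with $\alpha_j(tr^2)^2$ in place of $|z_j^t|^2$. Grönwall's inequality bounds the distance to $\gamma$ by
$$C_2\sum_j\|\bar\eta\alpha_j^2/4-c_j\|_{L^1}+O(\sqrt\varepsilon),$$
where $C_2$ does not depend on the targets. Choosing the targets first and $\varepsilon$ second makes this arbitrarily small. It also keeps $m^t$ in $\mathcal K'$. This proves (b).

### C.3 Full SAM is slower

Take a window of $W=\lceil\varepsilon^{-6}\rceil$ steps on which $u_t$ is constant. Freeze $H$ and the normal space. Put $D^t=x^t-x^{t-1}$ and $G^t=H(x^t+e^t)$, with $x^{-1}=y^0$. By (10),
$$D^{t+1}=\beta D^t-\eta G^t+O(\varepsilon^{10}). \tag{16}$$
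A bar denotes the average over the window. All variables are $O(1)$, so a shift in time changes an average by $O(\varepsilon^6)$.

In a SAM window, $\nabla L(\theta^t)/r=Hx^t+O(\varepsilon^{10})$. This gives
$$\langle He^t,x^t\rangle\ge\varepsilon\|Hx^t\|-O(\varepsilon^{10}),\qquad\langle He^t,x^{t-1}\rangle\le\varepsilon\|Hx^{t-1}\|,$$
including at points where the gradient vanishes. Subtracting and telescoping yields the second inequality in
$$\overline{\langle He,x\rangle}\ge-O(\varepsilon^6),\qquad\overline{\langle He,D\rangle}\ge-O(\varepsilon^6), \tag{17}$$
and the first is immediate. In a plain window, (17) is trivial. This telescoping is the step that fails for an intermittent schedule.

For $Q=I$ or $Q=H$, summation by parts shows that $\langle Qx^t,D^t\rangle$ and $-\langle Qx^t,D^{t+1}\rangle$ both have average $\frac12\overline{\langle QD,D\rangle}+O(\varepsilon^6)$. Pairing (16) with $Qx^t$ therefore gives
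$$\tfrac{1+\beta}2\,\overline{\langle QD,D\rangle}=\eta\,\overline{\langle Qx,G\rangle}+O(\varepsilon^6). \tag{18}$$
Taking squared norms in (16) and using (17) gives
$$(1-\beta^2)\overline{\|D\|^2}\le-\beta\eta\,\overline{\langle HD,D\rangle}+\eta^2\,\overline{\|G\|^2}+O(\varepsilon^6).$$
Substitute both cases of (18), and divide by $(1-\beta)\eta=\bar\eta\varepsilon^4$:
$$2\,\overline{\langle x,G\rangle}\le\bar\eta\Big(\overline{\langle He,G\rangle}+\frac{\varepsilon^2}{1+\beta}\,\overline{\langle Hx,G\rangle}\Big)+O(\varepsilon^2).$$
By (17), the left side is at least $2\lambda_-\overline{\|x\|^2}-O(\varepsilon^6)$. The right side is $O(\varepsilon\overline{\|x\|}+\varepsilon^2)$. The Cauchy–Schwarz inequality now gives $\overline{\|x\|^2}=O(\varepsilon^2)$.

By (11), the base point moves by $O(Wr^2\varepsilon^2)=O(W\rho^2)$ in the window. An incomplete window, or one containing the switch, contributes $\tilde O(r^2)$. Summing gives
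$$\|\theta^t-m^0\|\le C\rho^2t+\tilde O(r)$$
while $m^t\in\mathcal K'$. For a small constant $c$, this bound prevents an exit before time $c/\rho^2$. This proves (c). ∎
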